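# A Nearly Quadratic Lower Bound for the Infeasible-Interior-Point Algorithm with Worst-Case Distinct Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible-interior-point algorithm of Kojima, Megiddo, and Mizuno accepts any primal and dual step lengths that pass a simple test. We ask how slow an accepted choice can be. For every large $n$ we construct a linear program in $n$ variables, an initial point dominating an optimal solution, and accepted step lengths for which $n^2/(\ln n)^C$ iterations fail to halve the total complementarity. This matches the classical $O(n^2)$ bound up to the logarithmic factor. The step lengths are chosen adversarially, and the initial point is not perfectly centered.

## 1. Introduction

Kojima, Megiddo, and Mizuno [7] proved global convergence of the primal-dual infeasible-interior-point algorithm by imposing a test on its step lengths. The test leaves room for the large, distinct primal and dual steps used in practice (McShane, Monma, and Shanno [8]). Zhang [13] and Mizuno [9] then showed that algorithms of this type need $O(n^2)$ iterations per digit of accuracy from a sufficiently large initial point. Kojima [6] relaxed their restrictions on initial points and step lengths. Later work on the method has retained the factor $n^2$ ([3, 11], etc.), whereas the factor is $n$ for a feasible initial point (Mizuno, Todd, and Ye [10]). This paper asks how badly the step lengths can be chosen without failing the test.

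Let $A$ be an $m\times n$ matrix of full row rank, and consider

$$\mathcal P:\ \min\{\mathbf c^Tx: Ax=\mathbf b,\ x\ge0\},\qquad \mathcal D:\ \max\{\mathbf b^Ty: A^Ty+z=\mathbf c,\ z\ge0\}.$$

We call an initial point $(x^1,y^1,z^1)$ *dominating* if $(x^1,z^1)\ge(x^*,z^*)$ for some optimal solution $(x^*,y^*,z^*)$. This is the usual hypothesis for the $O(n^2)$ bound. For any fixed parameters of the algorithm, we construct a linear program, a dominating initial point, and a run with the following properties.

(a) After $n^2/(\ln n)^C$ iterations, $x^Tz$ is still more than half of its initial value.

(b) Fewer than $n$ of these iterations depart from the default common step length of [7].

We know of no earlier superlinear lower bound on the iterations per digit for this algorithm from a dominating point. Todd and Ye [12] obtained $\Omega(n^{1/3})$ for long-step feasible algorithms. Deza, Nematollahi, and Terlaky [4] obtained $\sqrt n$, up to logarithms, for following the central path. The exponential bound of Allamigeon, Benchimol, Gaubert, and Joswig [1] is spread over exponentially many digits.

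Ignoring logarithms, the idea is as follows. The common step length is about $n^{-2}$ when a product $x_iz_i$ lies on the boundary of the neighborhood while its factors change at relative speed $n$. We keep the algorithm in this situation for about $n$ iterations. One dual step and one primal step then recreate it on a new coordinate, and we repeat this about $n$ times.

We prescribe the run first and fit the problem to it. That general approach is familiar from Greenbaum, Pták, and Strakoš [5] and Cartis, Gould, and Toint [2].

Section 2 states the algorithm and the theorem. Section 3 designs a schedule of primal and dual steps, and Sections 4 and 5 build a linear program around it. Section 6 estimates the Newton system of this program, and Section 7 completes the proof.

## 2. The Algorithm and the Main Theorem

Products and quotients of vectors are componentwise, and $\mu=x^Tz/n$. Fix $0<\beta_1<\beta_2<\beta_3<1$, $0<\gamma<1$, and $0<\gamma_0\le1$. Write $\beta=\beta_1$. The Newton direction solves

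$$A\Delta x=\mathbf b-Ax,\qquad A^T\Delta y+\Delta z=\mathbf c-A^Ty-z,\qquad z\Delta x+x\Delta z=\beta\mu-xz. \tag{1}$$

The primal and dual residuals of an iterate are multiples $\theta_p$ and $\theta_d$ of the initial residuals. If an initial residual vanishes, we take its multiple to be $0$. The neighborhood $\mathcal N$ is given by

$$(x,z)>0,\qquad x_iz_i\ge\gamma\mu\ \ (1\le i\le n),\qquad \mu\ge\gamma_0\max\{\theta_p,\theta_d\}\mu^1. \tag{2}$$

**Algorithm 2.1** ([7]). Start in $\mathcal N$ and repeat the following steps.

Step 1: Solve (1).

Step 2: Let $\bar\alpha\le1$ be the largest number such that every common step of length $\alpha\le\bar\alpha$ stays in $\mathcal N$ and multiplies $\mu$ by at most $1-\alpha(1-\beta_2)$.

Step 3: Move to $(x+\alpha_p\Delta x,\ y+\alpha_d\Delta y,\ z+\alpha_d\Delta z)$. Here $\alpha_p,\alpha_d\in(0,1]$ are any numbers for which this point lies in $\mathcal N$ and $\mu$ is multiplied by at most $1-\bar\alpha(1-\beta_3)$.

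The choice $\alpha_p=\alpha_d=\bar\alpha$ is always accepted. We call it the *default step*.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. For any fixed $\beta_1,\beta_2,\beta_3,\gamma,\gamma_0$ and all sufficiently large $n$, there are a linear program in $n$ variables with real data, a dominating initial point in $\mathcal N$, and a run of Algorithm 2.1 such that*

$$\mu^k>\tfrac12\mu^1,\qquad \theta_p^k>\tfrac13,\qquad \theta_d^k>\tfrac13\qquad\text{for every }k\le n^2/(\ln n)^C .$$

*Fewer than $n$ of these iterations take a step other than the default step.*

**Remark 2.3.** The algorithm in [7] has stopping tests, and it waives the last inequality of (2) for residuals within given tolerances. That inequality never limits a step of our run. The theorem therefore applies to the original algorithm if its complementarity tolerance is below $n\mu^1/2$ and its norm threshold is sufficiently large.

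For comparison we recall the upper bound, by the standard argument of [6, 9, 13].

**Proposition 2.4.** *From a dominating initial point in $\mathcal N$, every run halves $\mu$ within any $O(n^2)$ consecutive iterations.*

*Proof:* Put $\bar x=x^*+\theta_p(x^1-x^*)$ and $\bar z=z^*+\theta_d(z^1-z^*)$. Since $(x-\bar x)^T(z-\bar z)=0$, (2) gives

$$\theta_p(x^1)^Tz+\theta_d(z^1)^Tx\le x^Tz+\bar x^T\bar z\le n\mu+(\theta_p+\theta_d)n\mu^1=O(n\mu).$$

The vectors $\Delta x+\theta_p(x^1-x^*)$ and $\Delta z+\theta_d(z^1-z^*)$ are orthogonal. With $d=\sqrt{x/z}$, both $\|\Delta x/d\|$ and $\|d\Delta z\|$ are therefore at most

$$\|(\beta\mu-xz)/\sqrt{xz}\|+2\theta_p\|x^1/d\|+2\theta_d\|dz^1\|=O(n\sqrt\mu).$$

Thus $\sum_i|\Delta x_i\Delta z_i|=O(n^2\mu)$. Expanding the conditions of Step 2 in $\alpha$ gives $\bar\alpha=\Omega(n^{-2})$. ∎

The rest of the paper proves Theorem 2.2.

## 3. A Periodic Schedule

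We first consider idealized steps that move only $x$ or only $z$, and we replace the last equation of (1) by $z\Delta x+x\Delta z=0$.

For each integer $l$, take two *nodes* $l$ and $\hat l$, both of *index* $l$. A node is on the primal side if its index is odd, and on the dual side otherwise. Let $\langle a,b\rangle$ be one plus the distance between the indices of $a$ and $b$.

Each node $a$ will carry a vector $v^a$. *Step $l$* replaces $v^{l-1}$ by $v^{l+1}$ while $v^l$ rests. The unused half of its direction is $v^l-v^{\hat l}$. Accordingly, step $l$ has two *moves*, on opposite sides:

$$m_l:\ l-1\to l+1,\qquad \hat m_l:\ \hat l\to l.$$

The idealized Newton equation says that each coordinate is a *trajectory*, that is, a positive function $u$ on the nodes with

$$u(\hat l)\,u(l-1)=u(l)\,u(l+1). \tag{3}$$

We call $u(l+1)/u(l-1)$ its *factor* in step $l$. A trajectory may be prescribed freely on one side, and (3) then determines it on the other side up to a scalar.

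A *table* is a function $T(a,b)$ of unordered pairs of nodes on opposite sides. It is *additive* if it has the form $F_a+F_b$. We shall give each node labels $\sigma_a,p_a$ and arrange that

$$(v^a)^Tv^b+\sigma_ap_b+\sigma_bp_a\quad\text{is additive.} \tag{4}$$

Section 5 shows that such vectors belong to a linear program.

Call the pairs $\{l,l+1\}$ and $\{\hat l,l-1\}$ *adjacent*. They form a spanning tree. Hence every table $T$ differs by an additive table from a unique table $\operatorname{exc}T$ that vanishes on adjacent pairs. For moves $m:a\to a'$ and $m':b\to b'$ on opposite sides, put

$$[m,m']=T(a,b')+T(a',b)-T(a,b)-T(a',b').$$

Let $l<l'$ have opposite parity, and read $\equiv$ modulo 2. Telescoping gives

$$\operatorname{exc}T(l,l')=\sum_{l<j<j'<l',\ j\equiv l',\ j'\equiv l}[m_j,m_{j'}]. \tag{5}$$

Replacing $l$ by $\hat l$ adds the first of the following terms. Replacing $l'$ by $\hat l'$ adds the second, and replacing both adds all three:

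$$\sum_{l\le j<l',\ j\equiv l}[\hat m_l,m_j],\qquad -\sum_{l<j<l',\ j\equiv l'}[\hat m_{l'},m_j],\qquad -[\hat m_l,\hat m_{l'}]. \tag{6}$$

We now choose the labels. For a large even integer $M$, put

$$\phi_l=(-1)^l\cos\frac{2\pi l}M,\quad s_l=(1+\phi_l)^2+\frac14,\quad \tau_l=\frac47-\phi_l,\quad \hat\tau_l=\phi_l^2-\tau_l+\frac1M.$$

Let $\sigma$ and $p$ vanish at the nodes $0$ and $1$. Both moves of step $l$ increase $\sigma$ by $s_l$. The move $m_l$ increases $p$ by $s_l\tau_l$, and $\hat m_l$ increases it by $s_l\hat\tau_l$.

Over the even or the odd $l$ in a period, $s_l$ has mean $7/4$ and $s_l\phi_l$ has mean $1$. So $s_l\tau_l$ has mean $0$. Consequently $p$ is periodic and nonconstant on each side, and $\sigma_a$ is $7/8$ times the index of $a$ plus a periodic function.

Let $\Lambda$ be a large integer and $\kappa>0$ small. For each integer $i$, *pump* $i$ is the trajectory $u_i$ that has the value $(\kappa\sqrt\Lambda)^{-1}$ before step $i$. Its factor is $1+\kappa s_l\phi_l$ for $i\le l<i+\Lambda$, and $1$ in all other steps. Define

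$$\Gamma=\operatorname{exc}\Big(-\sigma_ap_b-\sigma_bp_a-\sum_iu_i(a)u_i(b)\Big). \tag{7}$$

We read this through (5) and (6), in which only finitely many pumps contribute. The table $\Gamma$ is what the remaining coordinates must supply in (4). The next lemma shows that it is positive.

**Lemma 3.1.** *For suitable absolute constants $M,\Lambda,\kappa$, we can write $\Gamma(a,b)=R_a(b)+R_b(a)$ with the following properties.*

(i) *$R_a(b)=0$ if $a,b$ are adjacent, and $R_a(b)\asymp\langle a,b\rangle$ otherwise.*

(ii) *If $\langle a,b\rangle$ exceeds a constant, then $R_a(b)=\rho|\sigma_b-\sigma_a|+\rho'$. Here $\rho\asymp1$ and $\rho'=O(1)$ depend only on $a$ and on whether $b$ precedes or follows $a$.*

*Proof:* Let $\chi=(1-|j-j'|/\Lambda)_+$. In the limit $\kappa\to0$, the brackets of $\Gamma$ are

$$\begin{aligned}
[m_j,m_{j'}]&=s_js_{j'}(\tau_j+\tau_{j'}+\chi\phi_j\phi_{j'}),\\
[\hat m_j,m_{j'}]&=s_js_{j'}(\hat\tau_j+\tau_{j'}-\chi\phi_j\phi_{j'}),\\
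[\hat m_j,\hat m_{j'}]&=s_js_{j'}(\hat\tau_j+\hat\tau_{j'}+\chi\phi_j\phi_{j'}).
\end{aligned}$$

Suppose first that $\chi$ is replaced by $1$. The three parentheses are then, respectively,

$$\begin{aligned}
&=(1-\phi_j)(1-\phi_{j'})+\tfrac17\ \ge\ \tfrac17,\\
&=(1+\phi_j)(\phi_j-\phi_{j'})+\tfrac1M,\\
&\le(\phi_j+\phi_{j'})^2+\tfrac2M-\tfrac17.
\end{aligned}$$

For the relevant parities, $|\phi_j-\phi_{j'}|$ and $|\phi_j+\phi_{j'}|$ are at most $2\pi|j-j'|/M$.

Put $d=l'-l$. If $d\ge3$, the sum (5) is $\Omega(d^2)$, and the terms (6) subtract at most $O(d^2/M)$. If $d=1$, the nonadjacent pairs are $(\hat l,l')$ and $(\hat l,\hat l')$, and both entries are at least $s_l^2/M$ for large $M$. Fix $M$ so that all nonadjacent entries are positive.

Now restore $\chi$. The terms (6) are $O(d)$. In (5), substitute $\phi=4/7-\tau$. The partial sums of $s_j\tau_j$ over either parity are bounded, and $\chi$ is monotone in each index. By Abel summation, the terms containing a factor $\tau$ total $O(d)$, uniformly in $\Lambda$. The remaining terms total

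$$(4/7)^2\sum s_js_{j'}\chi=\Omega(d\min\{d,\Lambda\}).$$

So the entries are $\Omega(d)$ whenever $d$ and $\Lambda$ exceed some constant $d_0$. Fix $\Lambda>d_0$ so large that positivity also persists for $d\le d_0$. Up to periodicity, these are finitely many conditions.

A positive $\kappa$ changes only the brackets with $|j-j'|<\Lambda$, and so changes the entries by $O(\kappa d)$. Fix $\kappa$ small. Then $\Gamma(a,b)=\Omega(\langle a,b\rangle)$ on nonadjacent pairs.

It remains to split $\Gamma$. Fix the side of the earlier node $a$, and let $b$ be more than $\Lambda+2$ indices later. The pumps contribute no brackets in this region, so there

$$\Gamma(a,b)=(\sigma_b-\sigma_a)(p_b-p_a)+F_a+F'_b.$$

Since $\Gamma$ is periodic, shifting by $M$ changes $F$ and $F'$ by opposite constants. Hence

$$\Gamma(a,b)=(\sigma_b-\sigma_a)(\lambda+p_b-p_a)+f_a+f'_b$$

for a constant $\lambda$ and periodic $f,f'$. The lower bound on $\Gamma$ forces $\lambda+\min p_b>\max p_a$. Choose $\lambda'$ strictly between these numbers. For sufficiently distant pairs, put

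$$R_a(b)=(\sigma_b-\sigma_a)(\lambda'-p_a)+f_a,\qquad R_b(a)=(\sigma_b-\sigma_a)(\lambda+p_b-\lambda')+f'_b.$$

For the other pairs, put $R_a(b)=R_b(a)=\Gamma(a,b)/2$. ∎

## 4. Constructing the Linear Program – I

For a large absolute constant $D$, let

$$\eta=\frac1{\ln n},\quad \epsilon=\eta^3,\quad \nu=\epsilon^6,\quad \delta=\eta^D,\quad U=\delta^5n,\quad \mu_0=\frac{1+\beta}2\,\nu .$$

Let $K$ be an odd integer nearest to $\delta^5U$. Constants in $O(\cdot)$ and $\asymp$ may depend on the parameters of the algorithm. We write $O^*(X)$ for $O(X\ln^{C'}n)$, where $C'$ is absolute and *independent of $D$*. Thus any of our finitely many $O^*(\delta)$ terms is smaller than a prescribed power of $\eta$ once $D$ is large.

Keep only the steps $1,\dots,K-1$ and their nodes. We now define $O(K)$ *core coordinates*, each with a trajectory.

* The *pumps* are those that move in these steps. Pump $i$ has index $i$.
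* There is one *brake* of index $l$ for each odd $l$ with $3\le l\le K-2$. It equals $\sqrt{2\nu}$ at the nodes $0,1$. Its factor is $\omega=\gamma\mu_0(1+\delta^4)/(2\nu)<1/2$ in step $l-1$, is $1/\omega$ in step $l$, and is $1$ otherwise.
* The *anchor*, denoted $\circ$, is constant. Its value, of order $\sqrt U$, is fixed in Section 5. By convention $\langle\circ,a\rangle=K$ for every node $a$.
* There is one *beacon* for each node $i$. It has the side and index of $i$, and we also denote it by $i$.

We call the pumps, brakes, and anchor *auxiliary*.

On the side opposite to $i$, beacon $i$ has the values

$$u_i(b)=R_i(b)+r_i(b)\qquad(b\text{ not adjacent to }i).$$

The function $r_i$ is a parameter. It may be any function on that side which vanishes at the nodes adjacent to $i$ and changes by at most $\eta$ along each move. In particular $r_i(b)=O(\eta\langle i,b\rangle)$. At the adjacent nodes that exist, put

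$$u_{\hat l}(l-1)=\epsilon;\qquad u_l(l-1)=\epsilon,\quad u_l(l+1)=\epsilon^2,\quad u_l(\widehat{l+1})=\epsilon^5 .$$

The values on the side of $i$ are determined by (3) and $u_i(i)=1$.

Let $u^a$ be the vector of all core values at node $a$. The idealized steps will need corrections, so we allow the hatted nodes to be perturbed:

$$v^l=u^l,\qquad v^{\hat l}=u^{\hat l}(1+\pi^l),\qquad |\pi^l_i|\le\delta/\langle i,l\rangle. \tag{8}$$

From now on $\sigma_{\hat l}$ is also increased by a parameter $\pi^l_*$ with $|\pi_*^l|\le\delta$. The functions $R_a$ and $\Gamma$ keep their unperturbed meaning.

**Lemma 4.1.** *The following hold for all values of $r$ and $\pi$.*

(i) *On the side opposite to beacon $i$, the entry $v_i^a$ changes by $O(1)$ along a move, and $v^a_i\asymp\langle i,a\rangle$ unless $a$ is adjacent to $i$.*

(ii) *On its own side, $v_i^i=1+O(\delta)$, and $v_i^a=O(\epsilon/\langle i,a\rangle)$ for $a\ne i$. Along a move from $a$ that avoids $i$, the entry changes by $O(\epsilon/\langle i,a\rangle^2)$.*

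(iii) *Every beacon satisfies $2\nu\le v_i^lv_i^{l+1}\le1$.*

(iv) *Along a move of step $l$, in either direction, every core coordinate $i$ changes by the relative amount $O^*(1)/\langle i,l\rangle$.*

*Proof:* Assertion (i) follows from Lemma 3.1 and (8). Near $i$, equation (3) gives the following orders of magnitude for $u_i$.

| | $\widehat{l-2}$ | $l-2$ | $\hat l$ | $l$ | $\widehat{l+2}$ | $l+2$ |
|---|---|---|---|---|---|---|
| $i=\hat l$ | $\epsilon^3$ | $\epsilon^2$ | $1$ | $\epsilon$ | $\epsilon$ | $\epsilon$ |
| $i=l$ | $\epsilon^2$ | $\epsilon$ | $\epsilon$ | $1$ | $\epsilon$ | $\epsilon^3$ |

All further ratios along moves are $\asymp1$. Let $j$ be on the opposite side, with $d=\langle i,j\rangle$ above a large constant. By Lemma 3.1(ii), with unperturbed labels,

$$\begin{aligned}
\ln\frac{u_i(j+1)}{u_i(j-1)}=\ln\frac{u_i(\hat j)}{u_i(j)}
&=-\frac{s_j}{\sigma_j-\sigma_i}+O\Big(\frac\eta d+\frac1{d^2}\Big)\\
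&=-\ln\frac{\sigma_{j+1}-\sigma_i}{\sigma_{j-1}-\sigma_i}+O\Big(\frac\eta d+\frac1{d^2}\Big).
\end{aligned}$$

The errors sum to $O(1)$, since $\eta\ln K\le1$. Hence, on its own side, $u_i(a)\langle i,a\rangle$ stays within a constant factor of $u_i(l-2)$ to the left and of $u_i(l+2)$ to the right. Also, by (3), every relative change at a large distance $d$ is $O(1/d)$.

This proves (ii) and (iv), the latter being immediate for auxiliary coordinates. The products in (iii) lie between $\Omega(\epsilon^5)$ and $O(\epsilon)$. ∎

**Lemma 4.2.** *There is an admissible value $r'$ of the parameter $r$, depending continuously on $r$, $\pi$, and the anchor, such that $r'=r$ implies (4).*

*Proof:* By (7), the table in (4) equals an additive table plus

$$r_a(b)+r_b(a)+E_a(b)+E_b(a),$$

where $E_a(b)$ collects the five terms below. We estimate how much each changes when $b$ makes a move.

1. The difference $u_a(b)-R_a(b)-r_a(b)$ is $O(\epsilon)$.
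2. The sum of $u_i(a)u_i(b)$ over the beacons $i\ne a$ on the side of $a$ changes by $O(\epsilon\ln n)$, by Lemma 4.1.
3. Half of the same sum over the brakes changes by $O(\nu)$, since only $O(1)$ brakes move in a step.
4. The perturbation of $\sigma_a$, multiplied by $p_b$, is $O(\delta)$.
5. The term $(v^a-u^a)^T(u^b+v^b)/2$ changes by $O(\delta)$.

To verify the last estimate, consider each kind of coordinate.

* On the beacons of the side of $a$, the entries of $v^a-u^a$ have absolute sum $O(\delta)$, and those of $u^b+v^b$ change by $O(1)$.
* On the other beacons, the entries of $v^a-u^a$ are $O(\delta)$, and those of $u^b+v^b$ have sum $O(1)$.
* The pumps and brakes contribute $O\big(\delta\sum_i\langle i,a\rangle^{-1}\langle i,b\rangle^{-1}\big)=O(\delta)$.
* The anchor contributes $O(\delta^2U/K^2)$.

So $E_a(b)$ changes by $o(\eta)$ along each move of $b$.

Let $a$ range over one side, regard $E_a(b)$ as a table, and let $r'_a(b)$ be minus its image under $\operatorname{exc}$. Do the same for the other side. Then $r'_a$ vanishes at the nodes adjacent to $a$. The two ends of any move have a common adjacent node $a_0$. The change of $r_a'$ along that move equals the change of $E_{a_0}-E_a$, which is $o(\eta)$. Thus $r'$ is admissible. If $r'=r$, then $\operatorname{exc}$ annihilates the table in (4). ∎

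## 5. Constructing the Linear Program – II

We add an initial point $(x^+,z^+)$ and an optimal solution $(x^-,z^-)$ to the core. Their $\sigma$-labels are $\sigma_\pm=\mp U/2$. To every label $\sigma$ we attach the *level*

$$\theta=\tfrac12-\sigma/U .$$

The initial point has level $1$, the optimal solution has level $0$, and the nodes have levels $1/2+O(\delta^5)$. In this section $x=v^1$ and $z=v^0$.

Put $\ell_-=1+\max|p_a|$ and $\ell_+=3\ell_-$. The entries of $x^\pm$ on dual beacons $b$, and of $z^\pm$ on primal beacons $a$, are further parameters. They are subject to

$$\big|x_b^\pm/U-(\ell_\pm\pm p_b/2)\big|\le\eta,\qquad \big|z_a^\pm/U-(\ell_\pm\pm p_a/2)\big|\le\eta. \tag{9}$$

All other entries of $x^-$ and $z^-$ are zero. On auxiliary coordinates put $x_i^+=\frac43x_i$. Determine the remaining entries of $x^+,z^+$ by

$$\big(x^+-\tfrac23x\big)\big(z^+-\tfrac23z\big)=\tfrac49xz-\tfrac13\beta\nu . \tag{10}$$

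This is the last equation of (1), with $\mu=\nu$, for a step of length $1/2$ from $(x^+,z^+)$ to $(x,z)$.

Recall that $x_iz_i\ge2\nu$. Equation (10) gives

* $z_b^+=(\frac23+o(1))z_b$ on dual beacons,
* $x_a^+=(\frac23+o(1))x_a$ on primal beacons,
* $z_i^+=\frac43z_i-\beta\nu/(2x_i)$ on auxiliary coordinates.

It follows that

$$0\le(x^-,z^-)\le(x^+,z^+),\quad x^-z^-=0,\quad x_i^+z_i^+\ge\nu,\quad (x^+)^Tz^+=O(U). \tag{11}$$

We fix the anchor by requiring

$$(x^++x^--2x)^T(z^++z^--2z)=0. \tag{12}$$

A dual beacon $b$ contributes $-\Theta(Uz_b)$ to the left side, and these $z_b$ have sum $\Theta(1)$. The primal beacons behave in the same way. Pumps and brakes contribute $O(K)$, and the anchor contributes $\frac49x_\circ^2+\frac13\beta\nu$. So (12) determines $x_\circ=z_\circ\asymp\sqrt U$ as a continuous function of the parameters.

Next we choose $p$-labels $p_\pm$ for $x^\pm$ and $q_\pm$ for $z^\pm$ such that

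$$(x^s-x)^T(z^t-z)+\sigma_sq_t+\sigma_tp_s=0\qquad(s,t\in\{+,-\}). \tag{13}$$

The matrices $(\sigma_sq_t+\sigma_tp_s)$ are exactly the $2\times2$ matrices whose entries sum to zero. Hence (12) makes (13) solvable. We take the least-norm solution, which is continuous and $O(1)$.

Finally, for every dual node $b$ consider the equations

$$(x^\pm-x)^Tv^b+\sigma_\pm p_b+\sigma_bp_\pm=\ell_\pm U+(x^\pm_\circ-x_\circ)z_\circ . \tag{14}$$

By Lemma 4.1, (14) can be written as

$$x_b^\pm=U(\ell_\pm\pm p_b/2)+\text{remainder},$$

where the remainder is continuous in the parameters and is $O(U\epsilon\ln n+K)=o(\eta U)$. The right side is therefore an admissible new value for $x_b^\pm$ in (9). We treat $z^\pm$ symmetrically.

Let $\Omega$ be the compact convex set of the parameters $r$ and (9), and let $\Pi$ be the box of the parameters $\pi$. Together with Lemma 4.2, we have defined a continuous map $\Phi:\Omega\times\Pi\to\Omega$. Call $(w,\pi)$ *consistent* if $\Phi(w,\pi)=w$.

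For consistent parameters, (4) holds with $x^\pm,z^\pm$ included. Indeed, additivity means $T(a,b)-T(1,b)-T(a,0)+T(1,0)=0$ for primal $a$ and dual $b$, and the new cases follow from (13) and (14). Define

$$L=\Big\{\sum t_av^a:\ \sum t_a=\sum t_a\sigma_a=0\Big\},$$

where the sums run over the primal vectors, including $x^\pm$. By (4), the analogous combinations of dual vectors lie in $L^\perp$.

Let the core matrix $A$ have full row rank and kernel $L$. Put $\mathbf b=Ax^-$ and $\mathbf c=z^-$, and start from $(x^+,0,z^+)$. A primal vector of level $\theta$ lies in $\theta x^++(1-\theta)x^-+L$, so its residual is $\theta$ times the initial residual. The same holds for dual vectors, with a suitable $y$. By (11), $(x^-,0,z^-)$ is optimal and is dominated by the initial point.

The remaining $n-O(K)$ coordinates form the *bulk*. They start at $x_i=z_i=\mathbf c_i=\sqrt{w_0}$, with zero multipliers. We choose $w_0$ so that $\mu^1=\nu$, and (11) gives $w_0=\nu(1+O^*(\delta^5))$. Half of them (rounded down) have the constraint $x_i=\sqrt{w_0}$, and the others have a zero column in $A$. The whole initial point is then dominating and lies in $\mathcal N$.

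In the first half of the bulk $\Delta x_i=0$, and in the second half $\Delta z_i=0$. So a bulk product $x_iz_i$ changes in an iteration by

$$\alpha_d(\beta\mu-x_iz_i)\quad\text{or}\quad\alpha_p(\beta\mu-x_iz_i),\quad\text{respectively.} \tag{15}$$

## 6. Decay in the Newton System

The default steps are not prescribed by the schedule. We must show that they have little effect on coordinates of distant index. For odd $k$ and a core vector $\rho$, put

$$\|\rho\|_k=\max_i\,\langle i,k\rangle|\rho_i| .$$

**Lemma 6.1.** *On the set of consistent parameters, $L$ varies continuously. Moreover, let $\tilde x,\tilde z$ be within a factor $2$ of $v^k,v^{k-1}$. If $h\in L$, $h'\in L^\perp$, and $h/\tilde x+h'/\tilde z=\rho$, then*

$$\|h/\tilde x\|_k+\|h'/\tilde z\|_k=O^*(\|\rho\|_k).$$

*Proof:* Abbreviate $\langle i,k\rangle$ to $\langle i\rangle$.

*Interpolation.* Let $j$ be $k$ or $k-1$. Summing over the nodes $a\ne j$ on the side of $j$, put

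$$g=\sum t_a(v^a-v^j),\qquad S=\sum\langle a\rangle|t_a| .$$

On the beacons $i\ne j$ of that side, write the matrix $(v_i^a-v_i^j)$ as $I+G$. We claim that

$$\sum_i\langle i\rangle|G_{ia}|=O(\epsilon\ln n)\,\langle a\rangle .$$

If $\langle i\rangle\ge8\langle a\rangle$, summing the changes in Lemma 4.1(ii) along the moves from $j$ to $a$ gives $G_{ia}=O(\epsilon\langle a\rangle/\langle i\rangle^2)$. Otherwise $G_{ia}=O(\epsilon/\langle i,a\rangle+\epsilon/\langle i\rangle)$. The claim follows.

Thus $g$ can take any prescribed values on these beacons, and $S\le2\sum\langle i\rangle|g_i|$, with the sum taken over them. We also have

$$g_i=O(S)\ \text{ on beacons of the other side},\qquad g_i=O(S)\,v^j_i/\langle i\rangle\ \text{ on auxiliary coordinates}. \tag{16}$$

The first bound follows from Lemma 4.1(i). For the second, an auxiliary coordinate stays within a constant factor, and its relative change in step $l$ is $O(1/\langle i,l\rangle)$. Hence $v_i^a-v_i^j=O(v^j_i\langle a\rangle/\langle i\rangle)$.

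*The primal side.* Any combination of primal vectors with coefficient sum zero, and in particular any $h\in L$, has the form

$$h=g+t_+(x^+-v^k)+t_-(x^--v^k),$$

with $j=k$. Put $t=|t_+|+|t_-|$. Choose dual nodes $b_1,b_2$ within $O(1)$ of $k$ such that $|p_{b_1}-p_{b_2}|\asymp1$, and let

$$H=|h_{b_1}|+|h_{b_2}|+\sum_{\text{primal beacons}}\langle i\rangle|h_i| .$$

On the primal beacons, $\sum\langle i\rangle|x_i^\pm-v_i^k|=O(K)$. Hence $S=O(H+Kt)$.

By (9), the $2\times2$ matrix $((x^\pm_{b_i}-v^k_{b_i})/U)$ has determinant of absolute value

$$\tfrac12(\ell_++\ell_-)|p_{b_1}-p_{b_2}|+o(1).$$

With (16), this gives $Ut=O(H+S)$. Since $K=o(U)$, we obtain $S+Ut=O(H)$.

Taking $h=0$ shows that the primal vectors are affinely independent, so $L$ varies continuously. In general, (16) yields

$$h_i=O(H)\ \text{ on dual beacons},\qquad h_i=O(H)\,v_i^k/\langle i\rangle\ \text{ on auxiliary coordinates}. \tag{17}$$

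*The dual side.* Now let $j=k-1$ and

$$H'=\sum_{\text{dual beacons}}\langle i\rangle|h_i'|+\max_{\text{auxiliary}}\langle i\rangle|h_i'|/v_i^j .$$

Choose $g$ equal to $h'$ on the dual beacons other than $j$, and put $f=h'-g$. Then $S=O(H')$. By (4) and $h'\perp L$, there are numbers $B_0,B$ such that

$$f^Tv^a=B_0+B(\sigma_a-\sigma_k)+O(H') \tag{18}$$

for every primal vector, including $x^\pm$.

Let $F$ be the maximum of $|f_i|$ over the primal beacons, and put $J=F+H'U/K$. Lemma 4.1 and (16) give, for primal nodes $a$,

$$\begin{aligned}
f^Tv^a&=f_a+f_\circ v^k_\circ+O\big(F\epsilon\ln n+K|f_j|+H'\ln n\big),\\
f^Tv^k&=O(J+|f_j|),\\
f^Tx^\pm&=f_jx_j^\pm+O(J).
\end{aligned}$$

The last two relations and (18) imply

$$f_jx_j^\pm-B(\sigma_\pm-\sigma_k)=O(J+|f_j|).$$

Both $x_j^\pm$ are positive and of order $U$, while $\sigma_\pm-\sigma_k$ have opposite signs and are of order $U$. Hence $|f_j|+|B|=O(J/U)$.

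Subtracting (18) for $k$ from (18) for $a$ now gives $f_a-f_k=O(F\epsilon\ln n+H'\ln n)$. So $F=O(|f_k|+H'\ln n)$, and by (16),

$$h_i'=O(|h_k'|+H'\ln n)\quad\text{on primal beacons}. \tag{19}$$

*Conclusion.* Normalize $\|\rho\|_k=1$, and put $e=h/\tilde x$ and $e'=h'/\tilde z$. Orthogonality gives

$$\sum\tilde x_i\tilde z_i(e_i^2+e_i'^2)=\sum\tilde x_i\tilde z_i\rho_i^2=O(1+U/K^2)=O(1).$$

All products are $\Omega(\nu)$, so every $e_i$ and $e_i'$ is $O^*(1)$. This settles the coordinates with $\langle i\rangle=O(1)$.

Let $Q$ be the maximum of $\langle i\rangle|e_i|$ over the primal beacons. We apply Lemma 4.1(ii), then (17), then (19), using Lemma 4.1(i) and $e+e'=\rho$ to pass between the sides. This gives

$$H=O(Q\epsilon\ln n)+O^*(1),\qquad H'=O(H)+O^*(1),\qquad Q=O(H'\ln n)+O^*(1).$$

Since $\epsilon\ln^2n\to0$, all three quantities are $O^*(1)$. Together with (17), this proves the lemma. ∎

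## 7. Proof of the Main Theorem

For consistent parameters, define a *trial run* as follows. It begins with the common Newton step of length $1/2$, which by (10) takes the core to $(v^1,v^0)$. For $l=1,3,\dots,K-2$, it then performs three operations.

1. If $l\ge3$, it takes $\lfloor\delta^2U\rfloor$ default steps.
2. It *forces* step $l$. The core of $z$ is replaced by $v^{l+1}$. The bulk takes its Newton step with $\alpha_p=0$ and with the $\alpha_d$ that brings $\theta_d$ to the level of $v^{l+1}$.
3. It forces step $l+1$ in the same way on the primal side.

Round $l$ thus begins with the core at $(v^l,v^{l-1})$. We shall choose the parameters so that the forced steps are Newton steps.

The estimates below are proved together, by induction along the trial run. They show that each round has total step length $O(1/U)$, and that the core stays within a factor $1+O^*(\delta^2)$ of its planned values. The core therefore contributes $O(U)$ to $x^Tz$. By (15), after the first iteration,

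$$\mu\text{ and all bulk products equal }\mu_0\big(1+O^*(\delta^5)\big). \tag{20}$$

Since $\mu_0>\mu^1/2$ and $\theta_p,\theta_d\le1/2$, the last inequality of (2) is strict from then on.

**Lemma 7.1.** *The default steps of round $l$ have total length $O(\delta^2/U)$ and depend continuously on the consistent parameters. Throughout them, the core $(\tilde x,\tilde z)$ satisfies*

$$\|\tilde x/v^l-1\|_l+\|\tilde z/v^{l-1}-1\|_l=O^*(\delta^2). \tag{21}$$

*Proof:* Put

$$\xi=U\,\frac{v^l-v^{\hat l}}{\sigma_l-\sigma_{\hat l}},\qquad \zeta=U\,\frac{v^{l+1}-v^{l-1}}{s_l}.$$

Each vector lowers the level on its side at unit rate. So the core Newton direction satisfies $\Delta x\in\theta_p\xi+L$ and $\Delta z\in\theta_d\zeta+L^\perp$. By (3), (8), and Lemma 4.1(iv),

$$\|\xi/v^l\|_l+\|\zeta/v^{l-1}\|_l=O^*(U),\qquad \|\xi/v^l+\zeta/v^{l-1}\|_l=O^*(\delta U).$$

Suppose that the left side of (21) is at most $\delta$. We have $\theta_p/\theta_d=1+O(1/U)$ and $\|\beta\mu/(\tilde x\tilde z)-1\|_l=O(K)$. Hence Lemma 6.1 gives

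$$\|(\Delta x-\theta_p\xi)/\tilde x\|_l+\|(\Delta z-\theta_d\zeta)/\tilde z\|_l=O^*(\delta U).$$

It follows that $\Delta x/\tilde x$ and $\Delta z/\tilde z$ are $O^*(U)$ in this norm, and that $\Delta x^T\Delta z=O^*(U^2)$.

Let $j$ be the brake of index $l$. Its factor in step $l$ exceeds $2$, so $\Delta z_j/\tilde z_j\asymp U$ and $-\Delta x_j/\tilde x_j\asymp U$. Its inequality in (2), after a common step of length $\alpha$, reads

$$(1-\alpha)(\tilde x_j\tilde z_j-\gamma\mu)+\alpha\beta(1-\gamma)\mu+\alpha^2\Big(\Delta x_j\Delta z_j-\frac\gamma n\Delta x^T\Delta z\Big)\ge0 .$$

The coefficient of $\alpha^2$ is $-\Theta(\nu U^2)$. So the left side has a unique positive root, and this root is simple. At the beginning of the round, (20) gives $\tilde x_j\tilde z_j-\gamma\mu\asymp\nu\delta^4$, and the root is $O(\delta^2/U)$. When the slack is zero, the root is $O(U^{-2})$.

No other condition of Step 2 becomes tight by this root.

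* Each coordinate changes by a relative amount $O^*(\delta^2)$, so positivity is kept.
* The other core products stay above $\nu>\gamma\mu$, and the bulk obeys (20).
* The decrease condition holds because $\alpha|\Delta x^T\Delta z|=O^*(\delta^2U)<(\beta_2-\beta_1)n\mu$.

Hence the root is $\bar\alpha$, and each default step leaves the brake with zero slack. The total length is $O(\delta^2/U)+\delta^2U\cdot O(U^{-2})=O(\delta^2/U)$. This gives (21) and justifies our supposition. Continuity follows from that of $L$ and the simplicity of the root. ∎

*Proof of Theorem 2.2:* Consider the forced step $l$, of either parity. Let $\tilde u$ be the current core vector on the moving side, with level $\tilde\theta$. Let $\tilde v$ be the resting vector, with level $\tilde\theta'$. By Lemma 7.1, they differ from $v^{l-1}$ and $v^l$ by the relative amount $O^*(\delta^2)/\langle i,l\rangle$ in coordinate $i$. Their $\sigma$-labels differ from the planned ones by $O(\delta^2)$.

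The step length is $\alpha=1-\theta_{l+1}/\tilde\theta\asymp1/U$, where $\theta_{l+1}$ is the level of $v^{l+1}$. The direction on the moving side is $(v^{l+1}-\tilde u)/\alpha$, which satisfies its linear equation in (1). The last equation of (1) then determines a direction $\Delta'$ on the resting side:

$$\tilde v-\alpha\Delta'=\frac{\tilde v\,v^{l+1}}{\tilde u}-\alpha\Big(\frac{\beta\mu}{\tilde u}-\tilde v\Big). \tag{22}$$

The forced step is a Newton step provided that

$$v^{\hat l}\text{ equals the vector (22) and has level }(1+\alpha)\tilde\theta', \tag{23}$$

because $\Delta'$ then satisfies the remaining linear equation.

*Choice of parameters.* By (3), the vector (22) equals $u^{\hat l}(1+\pi'^{\,l})$, where

$$\langle i,l\rangle\,|\pi_i'^{\,l}|=O^*(\delta^2+K/U)\le\delta .$$

The level $(1+\alpha)\tilde\theta'$ has the label $\sigma_l-s_l+\pi_*'^{\,l}$, where $\pi_*'^{\,l}=O(\delta^2)$. Thus the trial run defines a continuous map $\pi'$ from the closed set of consistent parameters into the box $\Pi$.

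Extend $\pi'$ to $\Omega\times\Pi$ by applying Tietze's theorem to each coordinate. By Brouwer's theorem, $(\Phi,\pi')$ has a fixed point. This point is consistent and satisfies (23) for every $l$. For the corresponding linear program, every step of the trial run is a Newton step.

*The first step is accepted.* It ends in $\mathcal N$ and multiplies $\mu$ by $(1+\beta_1)/2+o(1)$. On a dual beacon it reduces $x_i$ from order $U$ to $O(K)$, so $\bar\alpha\le1/2+o(1)$. Step 3 therefore allows a factor of at least $(1+\beta_3)/2-o(1)$.

*The forced steps pass the test of Step 3.* They end with all inequalities of (2) strict. Indeed, the dual step restores the current brake to a product near $2\nu$, and the primal step sets the next brake to $\gamma\mu_0(1+\delta^4)>\gamma\mu$.

By (15), a forced step reduces the bulk part of $x^Tz$ by $\Theta(\alpha\nu n)=\Theta(\nu\delta^{-5})$. The core changes much less. The anchor accounts for $O^*(\delta^2U/K)=O^*(\delta^{-3})$, and the other core coordinates account for $O^*(1)$, by Lemma 4.1(iv). Hence $\mu$ is multiplied by $1-\Theta(\alpha)$.

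On beacon $i=\hat l$ we have $v_i^{\hat l}/v_i^l\asymp1/\epsilon$, so $-\Delta_i'/\tilde v_i\asymp1/(\epsilon\alpha)$. Positivity alone gives $\bar\alpha=O(\epsilon\alpha)$. The required decrease is therefore achieved strictly.

*Positive step lengths.* Step 3 requires both lengths to be positive. Replace the zero length in each forced step by a small $t>0$, keep the other length, and take default steps as before. There are finitely many steps. The default lengths are continuous simple roots, and all other inequalities used above are strict. So for sufficiently small $t$, we obtain a run of Algorithm 2.1 arbitrarily close to the trial run.

This run contains $\frac12(K-3)\lfloor\delta^2U\rfloor\asymp\delta^{17}n^2$ default steps and $K<n$ other steps. After its first iteration, $\mu/\mu^1=(1+\beta_1)/2+o(1)$ and $\theta_p,\theta_d=1/2-o(1)$. The theorem follows with $C=17D+1$. ∎

## 8. Concluding Remarks

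Theorem 2.2 and Proposition 2.4 show that the number of iterations needed to halve $\mu$ is $n^{2-o(1)}$, in the worst case over dominating initial points and accepted step lengths. No analysis covering the full freedom of Step 3 under these hypotheses can lower the exponent. From a feasible initial point, $\bar\alpha=\Omega(1/n)$ at every iterate [10], so all accepted step lengths halve $\mu$ in $O(n)$ iterations. For this algorithm, infeasibility therefore costs a factor of nearly $n$ in the worst case.

Our lower bound concerns one halving of $\mu$, and the exponent $C$ is large. The initial point lies in $\mathcal N$, but its products $x_i^1z_i^1$ are unequal. We have not proved the bound when $x^1$ and $z^1$ are multiples of the all-ones vector. Nor do we claim it for a particular step rule, such as the default step or the fixed fraction-to-the-boundary rule of [8].
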